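# The Parameterized Approximability of k-Flip Local Search for SAT and MAX SAT with Bounded Occurrences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Szeider showed that it is W[1]-hard to decide whether flipping at most $k$ variables of a given truth assignment can satisfy a CNF formula, even if no variable occurs in more than three clauses. We ask how many flips a fixed-parameter algorithm needs when $k$ flips suffice. For formulas with a bounded number of occurrences per variable and clauses of any size, we give a fixed-parameter algorithm that uses $k^{O(\log k)}$ flips. Assuming the Exponential Time Hypothesis, this is optimal up to a factor $O(\log\log k)$ in the exponent: for some $\varepsilon>0$, no such algorithm can guarantee $k^{\varepsilon\log k/\log\log k}$ flips, already for three occurrences. For MAX SAT with three occurrences, no allowance of extra flips leads to a fixed-parameter algorithm unless FPT = W[1].

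## 1 Introduction

Local search for SAT and MAX SAT repairs a truth assignment by changing the values of a few variables. Trying all ways of flipping $k$ out of $n$ variables takes about $n^k$ steps. Szeider [22] asked when this can be replaced by a running time $f(k)n^{O(1)}$. He classified the following two problems under bounds on the clause size and on the number of occurrences of each variable.

> $k$-FLIP SAT (respectively, $k$-FLIP MAX SAT)
>
> *Instance:* A CNF formula $F$, a truth assignment $\tau$, and the parameter $k$.
>
> *Question:* Can one satisfy all clauses of $F$ (respectively, more clauses than $\tau$ does) by flipping at most $k$ variables of $\tau$?

For long clauses and bounded occurrences he proved both problems W[1]-hard by a single reduction from a clique problem. That reduction depends on an exact budget. Whenever one of its formulas is satisfiable at all, a satisfying assignment within twice the budget is easy to find. A user of local search would probably accept such an answer. This leads to our question: *if $k$ flips suffice, how many flips does a fixed-parameter algorithm need?*

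We say that an algorithm for one of the two problems has **reach** $g$ if, on every instance, it does one of the following:

- it outputs a satisfying (respectively, better) assignment at distance at most $g(k)$ from $\tau$; or
- it reports correctly that there is no such assignment at distance at most $k$.

The table shows which reach is possible for fixed-parameter algorithms when the clause size is unbounded. Numbers in parentheses refer to our theorems. Theorem 1 assumes the Exponential Time Hypothesis (ETH), and the other negative entries assume FPT ≠ W[1].

| occurrences per variable | $k$-FLIP MAX SAT | $k$-FLIP SAT |
|---|---|---|
| unbounded | none (2) | no computable reach [13] |
| at most $p$, for fixed $p\ge3$ | none (2) | $k^{O(\log k)}$ (3), but not $k^{o(\log k/\log\log k)}$ (1) |

Thus, under ETH, the best reach for $k$-FLIP SAT with bounded occurrences is quasi-polynomial and not polynomial. The question also separates SAT from MAX SAT in a case where the exact classification treats them alike.

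**Related Work.** For bounded clause size, $k$-FLIP SAT can be solved exactly by a bounded search tree [5, 22]. Algorithms whose output may lie at any distance are called *permissive*. They were introduced by Marx and Schlotter [16] and studied further in [7, 14]; Moser and Scheder [17] use the same relaxation for SAT. Reach interpolates between the exact and the permissive problem.

For SAT, an algorithm of reach $g$ is a parameterized approximation of the nearest satisfying assignment. Polynomial-time approximation of this problem was studied by Behrisch et al. [3]. Without a bound on occurrences the problem contains HITTING SET, which has no fixed-parameter approximation of any computable ratio unless FPT = W[1], by Karthik C. S., Laekhanukit and Manurangsi [13]. For monotone circuits, see Marx [15] and Guruswami, Lin, Ren and Zheng [11]. For bounded occurrences and long clauses, we know of no earlier fixed-parameter algorithm whose reach depends only on $k$, and of no earlier superpolynomial lower bound on the reach.

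Our lower bound starts from a theorem of Bafna, Karthik C. S. and Minzer [1], which sharpens [10]. The main step decodes a global assignment from short lists of local assignments, in the spirit of Barto and Kozik [2] and of Guruswami, Ren and Sandeep [12]. In those works the lists are much shorter than their number. We must handle lists whose length is exponential in a power of their number. We borrow the use of entropy as a potential under repeated conditioning [21], the resampling of a planted set [18], and density-restoring partitions [8]. Our algorithm uses random separation [4], much as in [7], and the fractional edge covers of Grohe and Marx [9].

## 2 Preliminaries

### 2.1 CNF Formulas and Truth Assignments

A CNF formula is a set of clauses, each a set of literals. We write $\|F\|$ for its size. It is *anti-Horn* if no clause has two negative literals. The *distance* between two assignments is the number of variables on which they differ. The *weight* of an assignment is its distance from the all-0 assignment.

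An *implication cycle* on $y_1,\dots,y_d$ consists of the clauses $\{\neg y_i,y_{i+1}\}$, with indices modulo $d$. It is satisfied exactly when all the $y_i$ are equal.

### 2.2 Parameterized Complexity

An *fpt algorithm* runs in time $f(k)$ times a polynomial in the input size. Throughout, $f$ denotes a computable function, not always the same one, and $\log$ has base 2. ETH states that 3-SAT on $n$ variables cannot be solved in time $2^{\varepsilon n}$ for some $\varepsilon>0$.

We reduce from two problems. The first is the W[1]-complete problem PARTITIONED CLIQUE (see [22]). It asks whether a graph with parts $V_1,\dots,V_K$ has a clique with one vertex in each part. The second depends on constants $\Delta$ and $\gamma>0$.

> GAP CSP
>
> *Instance:* A set $Y$ of $K$ variables, an alphabet $\Sigma$ of size $n$, and a list of constraints. Each constraint is a relation on an ordered pair of distinct variables. Each variable is in at least one and at most $\Delta$ constraints.
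>
> *Task:* Distinguish satisfiable instances from *no-instances*, in which every assignment violates at least a fraction $\gamma$ of the constraints.

Bafna, Karthik C. S. and Minzer [1] proved the following under ETH. For every $\varepsilon>0$ there is a $C$ such that, for binary CSPs with $K$ variables and $O(K)$ constraints, no algorithm with running time $f(K)n^{K/\log^CK}$ distinguishes satisfiable instances from those in which at most a fraction $\varepsilon$ of the constraints can be satisfied.

The standard degree reduction by expanders [20], [6, Section 4] keeps the alphabet and changes the number of variables and the gap by constant factors. Increasing $C$ absorbs constants in the exponent. This gives the form we use.

**Fact A.** *Assuming ETH, there are positive integers $c_0,\Delta$ and a real $\gamma>0$ such that GAP CSP cannot be solved in time $f(K)\,n^{O(K/\log^{c_0}K)}$.*

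Our algorithm uses two further results.

**Fact B** ([9, Theorem 3.5]). *Let $I$ be a CSP instance of any arity with explicitly listed relations. Suppose its constraints have nonnegative weights of total $w$, such that the constraints containing any given variable have total weight at least 1. Then all solutions of $I$ can be listed in time $\|I\|^{w+O(1)}$.*

**Fact C** ([19]). *In time $f(t)n^{O(1)}$ one can construct a family of subsets of an $n$-element set such that, for all disjoint $A,B$ with $|A|+|B|\le t$, some member contains $A$ and avoids $B$.*

### 2.3 Entropy and Random Sets

Entropy $H$ and mutual information $I$ use natural logarithms. Since relative entropy is nonnegative, every distribution $Q$ on the values of $Z$ satisfies
$$I(s;Z)\le \mathbb E\ln\frac{\Pr[Z\mid s]}{Q(Z)}.\tag{1}$$

A random set $A$ is *$\lambda$-thin* if $\Pr[U\subseteq A]\le\lambda^{|U|}$ for all $U$. The union of independent $\lambda$-thin and $\lambda'$-thin sets is $(\lambda+\lambda')$-thin. If $A$ is $\lambda$-thin, $B$ is fixed and $\theta\ge1$, then
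$$\mathbb E\,\theta^{|A\cap B|}=\sum_{U\subseteq B}(\theta-1)^{|U|}\Pr[U\subseteq A]\le(1+\theta\lambda)^{|B|}.\tag{2}$$

## 3 Hardness

**Theorem 1.** *Assume ETH. There is an $\varepsilon>0$ such that no fpt algorithm for $k$-FLIP SAT has reach at most $k^{\varepsilon\log k/\log\log k}$ for all large $k$. This holds even if $F$ is anti-Horn, each variable occurs in at most 3 clauses, and $\tau$ is the all-0 assignment.*

*Proof.* We reduce from GAP CSP with the constants of Fact A. Instances with bounded $K$ can be solved by brute force, so we assume that $K$ is large. All $o(1)$ terms tend to zero with $K$, uniformly in everything else. Put
$$r=\lfloor(\log K)^{1/7}\rfloor,\quad L=r^{7c_0+1},\quad \kappa=r^{10}L^2,\quad N=r\kappa,\quad \rho=r^2/\kappa .$$
Thus $N=r^c$ with $c=14c_0+13$.

Let $T=\{1,\dots,r\}\times\{1,\dots,N\}$, viewed as $r$ rows of length $N$. We assign a set $S_t\subseteq Y$ to each $t\in T$. For $A\subseteq T$ we write $S(A)=\bigcap_{t\in A}S_t$, with $S(\emptyset)=Y$.

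**Claim 1.** *In time $f(K)$ we can find sets $S_t$ of size at most $2K/L$ with the following property. For all $A,B\subseteq T$ of size at most $3r^6$, the fraction of constraints $(u,v)$ with $u\in S(A)$ and $v\in S(B)$ is $(1\pm1/r)L^{-|A|-|B|}$.*

Put each variable into each $S_t$ independently with probability $1/L$. For fixed $A,B$, the fraction has expectation $L^{-|A|-|B|}\ge K^{-o(1)}$, because $r^6\log r=o(\log K)$. Changing the memberships of one variable changes the fraction by at most $2\Delta/K$. By McDiarmid's inequality, the required estimate fails with probability at most $\exp(-K^{1-o(1)})$. The same holds for each size bound. There are only $K^{o(1)}$ conditions, so suitable sets exist, and exhaustive search finds them. This proves Claim 1.

**The formula.** A *transversal* is a nonempty set $V\subseteq T$ with at most one element in each row. It is *full* if $|V|=r$. A *state* is a pair $(V,a)$, where $V$ is a transversal and $a:S(V)\to\Sigma$ satisfies all constraints with both variables in $S(V)$. The state is *final* if $|V|=1$. A state $(V',a')$ *extends* $(V,a)$ if $V'\subseteq V$ and $a'$ agrees with $a$ on $S(V)$. Note that $S(V)$ grows as $V$ shrinks, and that extension is transitive.

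The formula $F$ has a variable $x[\pi,s]$ for each state $s$ and each sequence $\pi$ of fewer than $r$ final states. Its clauses come in three groups.

1. For each full $V$, the clause consisting of all variables $x[\emptyset,(V,a)]$.
2. For each $\pi$, each non-final state $s=(V,a)$ and each $t\in V$, the clause consisting of $\neg x[\pi,s]$ and all $x[\pi,s']$ such that $s'$ extends $s$ and has transversal $V\setminus\{t\}$.
3. For each $\pi$ of length less than $r-1$, each final state $b$ and each full $V$, the clause consisting of $\neg x[\pi,b]$ and all variables $x[\pi b,(V,a)]$.

This formula is anti-Horn. A variable $x[\pi,s']$ occurs positively in at most $rN$ clauses, because in group 2 the state $s$ is determined by $s'$ and $t$. It occurs negatively in at most $N^r$ clauses. Hence it has at most $2N^r$ occurrences.

As in [22, Theorem 3], we replace each variable with more than three occurrences by one copy per occurrence and join the copies in an implication cycle. The resulting formula $F^*$ is anti-Horn and has at most three occurrences per variable. Its satisfying assignments correspond to those of $F$, with the weight multiplied by a factor between $1$ and $2N^r$.

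There are at most $(N+1)^rn^{2K/L}$ states. So $F^*$ can be constructed in time
$$f(K)\,n^{O(rK/L)}=f(K)\,n^{O(K/\log^{c_0}K)}.\tag{3}$$

Suppose the CSP has a solution. Set $x[\pi,s]=1$ exactly when $s$ and all members of $\pi$ are restrictions of this solution. This satisfies $F$ with weight at most $(rN)^r(N+1)^r$. Hence $F^*$ has a satisfying assignment of weight at most
$$k:=N^{5r}.$$

**No-instances.** From now on, suppose the CSP is a no-instance. Call a set $\mathcal S$ of states *closed* if

- it contains a state for each full transversal; and
- with each non-final $(V,a)$ and each $t\in V$, it contains an extension of $(V,a)$ with transversal $V\setminus\{t\}$.

Fix a closed set $\mathcal S$, and let $\mu$ be the natural logarithm of the number of its final states. We show that $\mu=\Omega(r\ln r)$, although final states have only $rN$ different transversals.

The idea is to choose $V$ at random. As there is no good global assignment, the values $a(y)$ must reveal something about $V$, and every final extension retains this information. We then delete the exposed elements of $V$ and repeat.

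A *sample* is a random state $s=(V,a)$ with values in $\mathcal S$ such that $V$ is $(1/\kappa)$-thin and has a fixed size $\ell$. We write $D$ for its distribution. A *probe* is a random subset of $T$ containing each element independently with probability $\rho$. We write $P$ for its distribution.

Given a sample $s$, let $X_1,\dots,X_r$ be probes independent of each other and of $s$. Write $X_{<j}=(X_1,\dots,X_{j-1})$, and define
$$W_j=X_j\cup V,\qquad \sigma_j=a|_{S(X_1\cup\dots\cup X_j\cup V)},\qquad \eta_j=H(\sigma_j\mid X_{<j},W_j).$$
For $W\subseteq T$ put $\Lambda(W)=\rho^{-\ell}\Pr[V\subseteq W]$. For each state $s_0=(V_0,a_0)$ we have
$$\Pr[s=s_0,\ W_j=W]=D(s_0)P(W)\rho^{-\ell}\,\mathbf 1[V_0\subseteq W].\tag{4}$$
In particular, $\Pr[W_j=W]=P(W)\Lambda(W)$.

**Claim 2.** *For every sample and every $j\le r$ we have $\eta_j\ge\gamma/3$.*

Suppose $\eta_j<\gamma/3$. Let $s'=(V',a')$ be an independent copy of $s$, and put $X=X_1\cup\dots\cup X_j$. We first show that
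$$\Pr[a\text{ and }a'\text{ differ on }S(X\cup V\cup V')]\le\eta_j+o(1).\tag{5}$$

Draw two independent values from the distribution of $\sigma_j$ given $X_{<j}$ and $W_j=W$. Let $d(W)$ be the probability that they differ, averaged over $X_{<j}$; put $d(W)=0$ if $\Lambda(W)=0$. Every distribution $(q_i)$ satisfies $1-\sum q_i^2\le\sum q_i\ln(1/q_i)$. Therefore $\mathbb E_P[\Lambda d]\le\eta_j$.

Given $s$ and $s'$, the set $X_j\cup V\cup V'$ equals a given $W\supseteq V\cup V'$ with probability at most $P(W)\rho^{-2\ell}$. By (4), the left side of (5) is thus at most $\mathbb E_P[\Lambda^2d]$. Moreover, $\mathbb E_P\Lambda=1$, and (2) gives
$$\mathbb E_P\Lambda^2=\mathbb E\,\rho^{-|V\cap V'|}\le(1+r^{-2})^r=1+o(1).$$
By the Cauchy–Schwarz inequality,
$$\mathbb E_P[\Lambda^2d]\le\mathbb E_P[\Lambda d]+\mathbb E_P[\Lambda\,|\Lambda-1|]\le\eta_j+o(1).$$
This proves (5).

Let $A=V'\cup X$ if $|X|\le r^6$, and let $A=V'$ otherwise. Since $\mathbb E|X|\le r\rho|T|=r^5$, the second case has probability at most $1/r$. So the event $\mathcal E$ that $a$ and $a'$ differ on $S(V\cup A)$ has probability at most $\eta_j+o(1)$. Both $A$ and $V$ are $(2r^3/\kappa)$-thin. By (2), for each fixed $B$ of size at most $2r^6$,
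$$\mathbb E\,L^{2|A\cap B|},\ \ \mathbb E\,L^{2|V\cap B|}\ \le\ (1+2r^{-7})^{2r^6}=1+o(1).\tag{6}$$

For a constraint $e=(u,v)$ and a variable $y\in Y$, put
$$\alpha(e)=\mathbb E\big[L^{2\ell}\,\mathbf 1[u,v\in S(V)]\big],\qquad \beta(y)=\mathbb E\big[L^{|A|}\,\mathbf 1[y\in S(A)]\big].$$
Let $e$ be uniformly random. By Claim 1, each of $\alpha(e),\beta(u),\beta(v)$ has mean $1\pm1/r$. Claim 1 also bounds their second moments by $(1+1/r)\mathbb E L^{2|V\cap\tilde V|}$ or $(1+1/r)\mathbb E L^{|A\cap\tilde A|}$, where a tilde denotes an independent copy. These bounds are $1+o(1)$ by (6). By Chebyshev's inequality, all three numbers are $1\pm o(1)$ for all but a fraction $o(1)$ of the constraints.

We now define a random assignment $\varphi:Y\to\Sigma$. For each $y$, draw $(s',A)$ from its distribution reweighted by $L^{|A|}\mathbf 1[y\in S(A)]/\beta(y)$, and put $\varphi(y)=a'(y)$. If $\beta(y)=0$, choose any value.

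For each $e=(u,v)$ with $\alpha(e)>0$, independently draw a state from $D$ conditioned on $u,v\in S(V)$. Call its assignment $a_e$. Then $a_e$ satisfies $e$, and
$$\alpha(e)\beta(u)\Pr[a_e(u)\ne\varphi(u)]=\mathbb E\big[L^{2\ell+|A|}\,\mathbf 1[u\in S(V\cup A),\ v\in S(V),\ a(u)\ne a'(u)]\big].$$
By Claim 1 and (6), the average of the right side over $e$ is at most
$$(1+1/r)\,\mathbb E\big[L^{|V\cap A|}\mathbf 1_{\mathcal E}\big]\le(1+1/r)\big(\Pr[\mathcal E]+\mathbb E[L^{|V\cap A|}-1]\big)\le\eta_j+o(1).$$
The same holds with $u$ and $v$ exchanged. If $\varphi$ violates $e$, it differs from $a_e$ at $u$ or at $v$. So $\varphi$ violates an expected fraction of at most $2\eta_j+o(1)<\gamma$ of the constraints. This is impossible in a no-instance, and Claim 2 follows.

Let $s=(V,a)$ be any random state with values in $\mathcal S$. A *completion* of $s$ is a random final state $b\in\mathcal S$, jointly distributed with $s$, that always extends $s$. Completions exist because $\mathcal S$ is closed. Define
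$$h(s)=\max_b H(b\mid X\cup V),$$
where $b$ ranges over the completions and $X$ is a probe independent of $(s,b)$. The maximum exists by compactness, and $0\le h(s)\le\mu$. Put $c_1=2(c+1)+3(c+4)/\gamma$.

**Claim 3.** *Suppose $\mu\le r\ln r$. For every sample $s$ there are a number $\eta$ and a finite random variable $Z$, jointly distributed with $s$, such that:*

*(a) $I(s;Z)\le c_1\eta-2$;*

*(b) if $Z^+$ is a function of $(s,Z)$ and determines $Z$, then*
$$\sum_z\Pr[Z^+=z]\;h(s\mid Z^+=z)\le h(s)-\eta.$$

Any completion, together with $W_1$, determines $\sigma_1$. Hence $\eta_1\le\mu\le r\ln r$. Since $\eta_r\ge\gamma/3$ and $r$ is large, some $j<r$ satisfies $\eta_{j+1}\ge\eta_j/2$. Put $\eta=\eta_{j+1}$.

With fresh randomness, draw $s'=(V',a')$ from the conditional distribution of $s$ given $(X_{<j},W_j,\sigma_j)$. Thus $V'\subseteq W_j$, and $a'$ agrees with $a$ on $S(X_1\cup\dots\cup X_j\cup V)$. Let
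$$Z=(X_1,\dots,X_j,s').$$

For (a), let $q$ be the probability of the observed $\sigma_j$ given $(X_{<j},W_j)$. By (4), each state that can be drawn as $s'$ is drawn with probability $D(s')R$, where
$$R=\frac{\rho^{-\ell}}{\Lambda(W_j)\,q}.$$
We have $\mathbb E\ln(1/q)=\eta_j$ and $\mathbb E[1/\Lambda(W_j)]\le1$. Jensen's inequality therefore gives
$$\mathbb E\ln R\le\ell\ln(1/\rho)+\eta_j.\tag{7}$$

Next we bound the overlap $m=|V\cap V'|$. Dividing by $R$ replaces the distribution of $s'$ by $D$, restricted to the states that can be drawn. So, for an independent copy $\tilde V$ of $V$,
$$\mathbb E\frac{\rho^{-\ell}r^m}{R}\le\mathbb E\big[\mathbf 1[\tilde V\subseteq W_j]\,\rho^{-\ell}r^{|V\cap\tilde V|}\big]=\mathbb E\,(r/\rho)^{|V\cap\tilde V|}\le(1+1/r)^r,$$
where the last step uses (2). By Jensen's inequality and (7),
$$\mathbb E[m]\ln r\le\eta_j+1.\tag{8}$$

Now put
$$\omega=\prod_{t\in V'}\Big(\frac1r+\Big(1-\frac1r\Big)\frac{\mathbf 1[t\in X_j]}{\rho}\Big).$$
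For fixed $V'$, the mean of $\omega$ over $X_j\sim P$ is 1. Hence $Q(Z)=P(X_1)\cdots P(X_j)D(s')\,\omega$ is a probability distribution. In our experiment $V'\setminus V\subseteq X_j$, so $\omega\ge\frac14\rho^{-\ell}(\rho/r)^m$. Using (1), (7), (8) and $r/\rho\le r^c$, we obtain
$$I(s;Z)\le\mathbb E\ln(R/\omega)\le\eta_j+\mathbb E[m]\ln(r/\rho)+\ln4\le(c+1)\eta_j+c+2.$$
Since $\eta_j\le2\eta$ and $\eta\ge\gamma/3$, this proves (a).

For (b), choose an optimal completion for each value of $Z^+$. Together these form a completion $b$ of $s$. Take $X_{j+1}$ independent of $(s,Z^+,b)$. The sum in (b) then equals $H(b\mid Z^+,W_{j+1})$.

Given $X_{<j+1}$ and $W_{j+1}$, we can read off $\sigma_{j+1}$ from $a'$, and we can also read it off from $b$. These two observations give, respectively, the first two steps of
$$\begin{aligned}H(b\mid Z^+,W_{j+1})&\le H(b\mid X_{<j+1},W_{j+1},\sigma_{j+1})\\&=H(b\mid X_{<j+1},W_{j+1})-\eta_{j+1}\\&\le h(s)-\eta.\end{aligned}$$
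This proves Claim 3.

**Claim 4.** *Every closed set contains at least $r^{r/c_1}$ final states.*

Suppose that $c_1\mu<r\ln r$. For a sample $s$, define
$$\Psi(s)=c_1h(s)+\ell\ln\kappa-H(V).$$
Always $\Psi(s)\ge-r\ln(N+1)$. A uniformly random full transversal, with a state of $\mathcal S$ chosen for it, is a sample with $\Psi\le c_1\mu-r\ln r<0$. We obtain a contradiction by turning any sample $s$ with $\Psi(s)<0$ into a sample $s^*$ with $\Psi(s^*)\le\Psi(s)-1$.

Take $Z$ and $\eta$ from Claim 3. Conditional on each value of $Z$, we partition the possible values of $V$ as in [8]. In step $i$, condition on the values not yet used, and choose an inclusion-maximal set $U_i$ with $\Pr[U_i\subseteq V]\ge\kappa^{-|U_i|}$. Such a set exists because the empty set satisfies the inequality. Part $i$ consists of the unused values that contain $U_i$. By maximality, $V\setminus U_i$ is $(1/\kappa)$-thin conditional on part $i$.

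Let $p_i$ be the probability of part $i$, and let $p_{\ge i}=\sum_{i'\ge i}p_{i'}$. Then $p_i\ge\kappa^{-|U_i|}p_{\ge i}$, and
$$\sum_ip_i\ln(1/p_{\ge i})\le\int_0^1\ln(1/x)\,dx=1.$$
Let $J$ be the index of the part containing $V$. Put $U=U_J$ and $Z^+=(Z,J)$. The preceding inequalities give $H(J\mid Z)\le\mathbb E|U|\ln\kappa+1$, and so
$$H(V\mid Z^+)\ge H(V)-I(s;Z)-\mathbb E|U|\ln\kappa-1.$$
By Claim 3, the average over $z$ of
$$c_1h(s\mid Z^+=z)+(\ell-|U|)\ln\kappa-H(V\mid Z^+=z)\tag{9}$$
is at most $\Psi(s)-c_1\eta+I(s;Z)+1\le\Psi(s)-1$.

Fix a value $z$ for which (9) is at most $\Psi(s)-1$, and condition on it from now on. Then $U$ is a fixed subset of $V$. It is a proper subset, since otherwise (9) would be nonnegative. Replace each value $(V,a)$ of $s$ by an extension in $\mathcal S$ with transversal $V\setminus U$. This gives a sample $s^*$ whose transversal has entropy $H(V\mid Z^+=z)$.

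Every completion $b$ of $s^*$ can be coupled with $s$ through $s^*$, and is then a completion of $s$. For a fresh probe $X$, the set $X\cup(V\setminus U)$ carries the same information as the pair $(X\cup V,\ X\cap U)$. The second component is independent of $(b,X\cup V)$. Hence $h(s^*)\le h(s\mid Z^+=z)$, so $\Psi(s^*)$ is at most (9). This proves Claim 4.

**Completing the reduction.** Consider any satisfying assignment of $F$ in the no-case. Call the empty sequence *active*. Call $\pi b$ active if $\pi$ is active, $b$ is final and $x[\pi,b]=1$.

For each active $\pi$ of length less than $r$, the clauses ensure that $\{s:x[\pi,s]=1\}$ is closed. By Claim 4, there are at least $r^{r^2/c_1}$ active sequences of length $r$. Each corresponds to a different true variable. So every satisfying assignment of $F^*$ has weight at least $r^{r^2/c_1}$.

Since $\log k=5cr\log r$ and $\log\log k\ge\log r$, every $\varepsilon<1/(25c^2c_1)$ satisfies
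$$k^{\varepsilon\log k/\log\log k}\le r^{25\varepsilon c^2r^2}<r^{r^2/c_1}.$$
Run an fpt algorithm of this reach on $F^*$, the all-0 assignment and $k$. It outputs an assignment if the CSP is satisfiable, and it cannot do so on a no-instance. By (3), this contradicts Fact A. ∎

**Remark 1.** Satisfiability of anti-Horn formulas can be decided in polynomial time. The difficulty in Theorem 1 therefore lies entirely in staying close to $\tau$. For MAX SAT, even the permissive problem is hard.

**Theorem 2.** *Unless FPT = W[1], $k$-FLIP MAX SAT has no fpt algorithm of any reach, even if the output may lie at an arbitrary distance and each variable occurs in at most 3 clauses.*

*Proof.* We add multiplicities to the formula of [22, Theorem 3]. Take an instance of PARTITIONED CLIQUE with $K\ge2$ parts, and put $q=\binom K2+1$. The variables are the vertices, the edges and a new variable $z$. We form a multiset of clauses:

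1. $q$ copies of $\{z\}$, and $q$ copies of $\{\neg z\}\cup V_i$ for each $i$;
2. for each $v\in V_i$ and $j\ne i$, $q$ copies of the clause consisting of $\neg v$ and all edges from $v$ to $V_j$;
3. one copy of $\{\neg e\}$ for each edge $e$.

The all-0 assignment falsifies $q$ clauses. If there is a clique, setting $z$ and the clique's vertices and edges to 1 falsifies only $q-1$.

Conversely, an assignment that falsifies fewer than $q$ clauses satisfies groups 1 and 2 and has at most $\binom K2$ true edges. Choose a true vertex $v_i$ in each $V_i$. For $j\ne i$, some true edge joins $v_i$ to $V_j$. So there is exactly one true edge between $V_i$ and $V_j$, and it is $v_iv_j$. Thus the $v_i$ form a clique.

We reduce the number of occurrences with a simple amplifier in the spirit of [20]. Each variable has $d$ occurrences for some $2\le d\le q(K+1)$. Replace it by $d$ implication cycles of $2d-1$ new variables each. One variable of cycle $i$ takes over the $i$th occurrence. For each ordered pair $i\ne j$, add a clause $\{\neg y,y'\}$ with $y$ in cycle $i$ and $y'$ in cycle $j$, using each remaining variable exactly once. Now all clauses are distinct, and each variable occurs three times.

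Suppose an assignment makes $d_0$ cycles of an amplifier constantly 0, makes $d_1$ constantly 1, and leaves $d_2$ nonconstant. It then falsifies at least $d_2+d_0d_1$ clauses of the amplifier. Set the whole amplifier to a majority value among its constant cycles, breaking ties arbitrarily. This satisfies all its clauses and changes at most $d_2+\min(d_0,d_1)\le d_2+d_0d_1$ original occurrences. So we can make all amplifiers constant without decreasing the number of satisfied clauses.

Consequently, the all-0 assignment is globally optimal if there is no clique. If there is a clique, it can be improved with at most $k=2(q+K)q^2(K+1)^2$ flips. An algorithm as in the statement would distinguish these two cases. ∎

## 4 Fixed-Parameter Tractability

**Theorem 3.** *On CNF formulas in which each variable occurs in at most $p$ clauses, $k$-FLIP SAT has a deterministic algorithm with reach $(k+1)^{2+\log(k+1)}$ and running time $f(k,p)\|F\|^{O(1)}$.*

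*Proof.* By renaming literals, we may assume that $\tau$ is the all-0 assignment. We identify an assignment with its set of true variables. Assume $k\ge1$, and let $S$ denote a satisfying set of size at most $k$, if there is one.

**Reduction to anti-Horn formulas.** Put $g=(k+1)^{2+\lceil\log(k+1)\rceil}$. Delete all clauses with more than $g$ negative literals, since every set of at most $g$ variables satisfies them. Let $G$ be the graph in which two variables are adjacent if both occur negatively in some remaining clause. Its maximum degree is at most $pg$.

By Fact C with $t=k+kpg$, we can list sets $Q$ of variables such that one of them contains $S$ and avoids all neighbors of $S$ outside $S$. We process each listed $Q$. Call the components of $G[Q]$ with at most $k$ vertices *blocks*. For the right $Q$, the set $S$ is a union of blocks.

Set all variables outside the blocks to 0, simplify, and identify the variables within each block. Call the result $F_Q$. The negative literals of a surviving clause form a clique of $G[Q]$, so they lie in one block. Hence $F_Q$ is anti-Horn. Each of its variables occurs in at most $d=pk$ clauses.

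If more than $dk$ clauses of $F_Q$ have no negative literal, then $F_Q$ has no satisfying set of size at most $k$, and we discard $Q$. Otherwise, add $\neg z$ to all these clauses, where $z$ is a new variable. Every clause now has exactly one negative literal, and we say that its variable *owns* the clause. Number the clauses owned by each variable.

Call a set $M$ of variables *self-supporting* if every clause owned by a member of $M$ contains a member of $M$ positively. The satisfying sets of $F_Q$ are exactly the sets $M\setminus\{z\}$ with $M$ self-supporting and $z\in M$.

**Patterns.** A *pattern* has at most $k+1$ nodes, one of which is the root. Each node $u$ has a list $\phi(u,1),\dots,\phi(u,n_u)$ of nodes, where $0\le n_u\le dk$. The pairs $(u,\phi(u,i))$ form the set of *arcs*.

- A variable $x$ *fits* the node $u$ if it owns exactly $n_u$ clauses.
- A pair $(x,y)$ *fits* the arc $(u,w)$ if $x$ fits $u$, and $y$ occurs positively in the $i$th clause of $x$ whenever $\phi(u,i)=w$.

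A *realization* of a node set $B$ is a map from $B$ to variables that fits all nodes of $B$ and all arcs within $B$.

A self-supporting set of size at most $k+1$ containing $z$ gives a pattern and a realization $\beta^*$ of all its nodes, with $z$ at the root. To see this, take one node per member and choose a supporting member for each owned clause. There are only $f(k,p)$ patterns, and we try each.

For a node $v$, let $R(v)$ be the set of nodes reachable from $v$, including $v$. Put
$$B(v)=\{u\in R(v):|R(u)|>|R(v)|/2\}.$$
Note that $v\in B(v)$.

**Claim 5.** *In time $f(k,p)\|F\|^{O(1)}$ we can compute a list $\mathcal L(v)$ of realizations of $B(v)$ that contains the restriction of every realization of the whole pattern.*

Say that a *step* leads from the owner of a clause to a variable occurring positively in that clause. Let $N(y)$ be the set of variables from which $y$ can be reached in at most $k$ steps. Each variable has at most $d$ positive occurrences, so $|N(y)|\le(d+1)^k$.

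For $t\in R(v)$, put $A_t=\{u\in B(v):t\in R(u)\}$. Impose on $A_t$ the constraint that its image lies in $N(y)$ for some variable $y$. This relation has at most $(d+1)^{k(k+1)}$ tuples for each $y$, so we can list it. Every realization $\beta^*$ of the whole pattern satisfies it, with $y=\beta^*(t)$.

Each $u\in B(v)$ belongs to more than half of the sets $A_t$. Give every constraint weight $2/|R(v)|$. Then Fact B applies with $w=2$ and lists all maps on $B(v)$ that satisfy these constraints. We keep those that are realizations. This proves Claim 5.

**Assembling a solution.** If an arc $(u,w)$ leaves $B(v)$, then $|R(w)|\le|R(v)|/2$. So the following definition works by induction on $|R(v)|$. A variable $x$ is *good for $v$* if some $\beta\in\mathcal L(v)$ with $\beta(v)=x$ has this property: for each arc $(u,w)$ leaving $B(v)$, there is a variable $y_{uw}$, good for $w$, such that $(\beta(u),y_{uw})$ fits $(u,w)$.

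For each good $x$, fix such choices and put
$$M(v,x)=\beta(B(v))\ \cup\bigcup_{(u,w)\text{ leaving }B(v)}M(w,y_{uw}).$$
All these sets can be computed from the lists by dynamic programming. By induction, $M(v,x)$ contains $x$ and is self-supporting. Also by induction, if $\beta^*$ realizes the whole pattern, then $\beta^*(v)$ is good for $v$ for every node $v$.

We show that $|M(v,x)|\le m^{1+\log m}$, where $m=|R(v)|$. This is clear for $m=1$. For $m\ge2$, at most $|B(v)|(m-|B(v)|)\le m^2/4$ arcs leave $B(v)$. By induction,
$$|M(v,x)|\le m+\frac{m^2}{4}\Big(\frac m2\Big)^{\log m}=m+\frac14m^{1+\log m}\le m^{1+\log m}.$$

Suppose that $z$ is good for the root $v$, for some $Q$ and some pattern. We then output the union of the blocks in $M(v,z)\setminus\{z\}$. This set has at most $k(k+1)^{1+\log(k+1)}$ variables. That is within the stated reach and at most $g$, so the set satisfies the deleted clauses as well. Hence it satisfies $F$.

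If $S$ exists, this case occurs for the right $Q$ and the right pattern. If it never occurs, we may therefore report that $k$ flips do not suffice. ∎

**Remark 2.** Neither the reach nor the degree of the polynomial in Theorem 3 depends on $p$. So $p$ may be treated as part of the parameter. With $\tau$ the all-0 assignment, Theorems 1 and 3 also give bounds on the fpt approximability of the minimum weight of a satisfying assignment under bounded occurrences.

## 5 Conclusion

When variables have boundedly many occurrences and $k$ flips suffice to satisfy a formula, an fpt algorithm can satisfy it with $k^{O(\log k)}$ flips. Under ETH, no such algorithm can guarantee $k^{o(\log k/\log\log k)}$ flips, even for three occurrences. For MAX SAT with three occurrences, extra flips do not help unless FPT = W[1].

We have not closed the gap of $\log\log k$ in the exponent. It arises because each of the $r$ levels of our reduction branches into $r^{O(1)}$ final transversals, whereas the algorithm is only guaranteed to halve the reachable set at each level. Our lower bound also needs the nearly linear exponent in Fact A. We do not know whether FPT ≠ W[1] alone excludes polynomial reach.

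## References

[1] M. Bafna, Karthik C. S., and D. Minzer. Near optimal constant inapproximability under ETH for fundamental problems in parameterized complexity. *STOC 2025*.

[2] L. Barto and M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. *SODA 2022*.

[3] M. Behrisch, M. Hermann, S. Mengel, and G. Salzer. Minimal distance of propositional models. arXiv:1502.06761.

[4] L. Cai, S. M. Chan, and S. O. Chan. Random separation: a new method for solving fixed-cardinality optimization problems. *IWPEC 2006*.

[5] E. Dantsin et al. A deterministic $(2-2/(k+1))^n$ algorithm for $k$-SAT based on local search. *Theoret. Comput. Sci.* 289(1), 2002.

[6] I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54(3), 2007.

[7] S. Gaspers, E. J. Kim, S. Ordyniak, S. Saurabh, and S. Szeider. Don't be strict in local search! *AAAI 2012*.

[8] M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. *FOCS 2017*.

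[9] M. Grohe and D. Marx. Constraint solving via fractional edge covers. *ACM Trans. Algorithms* 11(1), 2014.

[10] V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu. Almost optimal time lower bound for approximating parameterized Clique, CSP, and more, under ETH. arXiv:2404.08870.

[11] V. Guruswami, B. Lin, X. Ren, and X. Zheng. On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852.

[12] V. Guruswami, X. Ren, and S. Sandeep. Baby PIH: parameterized inapproximability of Min CSP. arXiv:2310.16344.

[13] Karthik C. S., B. Laekhanukit, and P. Manurangsi. On the parameterized complexity of approximating dominating set. *J. ACM* 66(5), 2019.

[14] A. Krokhin and D. Marx. On the hardness of losing weight. *ACM Trans. Algorithms* 8(2), 2012.

[15] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *J. Comput. Syst. Sci.* 79(1), 2013.

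[16] D. Marx and I. Schlotter. Stable assignment with couples: parameterized complexity and local search. *Discrete Optim.* 8(1):25–40, 2011.

[17] R. A. Moser and D. Scheder. A full derandomization of Schöning's $k$-SAT algorithm. *STOC 2011*.

[18] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.

[19] M. Naor, L. J. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. *FOCS 1995*.

[20] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43(3), 1991.

[21] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA 2012*.

[22] S. Szeider. The parameterized complexity of $k$-flip local search for SAT and MAX SAT. *Discrete Optim.* 8(1):139–145, 2011.
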